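# A comparison proof of sign consistency for the ridle in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The ridle of Zhai, Hsu and Daye places a ridge penalty on mandatory covariates and a lasso penalty on optional ones. Their main result gives a sufficient and a necessary condition for recovering the signs of the optional coefficients. Results of this kind are usually derived from the Karush–Kuhn–Tucker (KKT) conditions, together with asymptotic normality or symmetry of the noise.

**Methods:** We compute the change in the objective when irrelevant predictors are exchanged for their regression on the other predictors. This one identity gives both directions, without subgradients, a candidate solution or a central limit theorem. The dimension and the true coefficients are fixed, and the design is nonrandom with a positive definite limiting Gram matrix. The errors are i.i.d. with mean zero and finite positive variance.

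**Results:** For tuning parameters of order $o(n)$, the signs are recovered with probability tending to one if the margin in the sufficient condition, multiplied by $\lambda_1/\sqrt n$, tends to infinity. If the necessary condition fails for a design of full column rank, the probability of recovery is at most $1-p$, where $p>0$ depends only on the error distribution. This bound holds for all tuning parameters. A separate short argument recovers the limit law for tuning of order $\sqrt n$, under the original bound on the rows of the design.

**Conclusions:** The sign consistency theorems for the ridle follow, under weaker hypotheses, from comparing values of the objective.

## Background

A regression often has to retain some covariates while selecting among others. Zhai, Hsu and Daye [1] introduced the ridle for this purpose and stated three theorems about it. Their Theorem 1 is a limit law of the type that Knight and Fu [2] obtained for the lasso. Their Theorems 2 and 3, which together we regard as the main result, extend the irrepresentable conditions of Zhao and Yu [3].

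Several proofs are available for the lasso. Zhao and Yu [3] solve the KKT equations on the true support and apply asymptotic normality to the resulting inequalities. This is the approach that [1] reports using. Wainwright [4] constructs a primal–dual witness and bounds the recovery probability by $1/2$ when the condition fails and the noise is symmetric. Tardivel and Bogdan [5] refine that bound. Hejný et al. [6] treat more general penalties through convergence of subdifferentials. The shortest argument we know, and the closest to ours, is the noiseless one of van de Geer and Bühlmann [7, Lemmas 6.1 and 6.2]. They combine the KKT equations so that only the part of the irrelevant predictors orthogonal to the relevant ones remains.

In this article, we apply that orthogonalization to the objective itself. For sufficiency, we remove the irrelevant coefficients from the estimator and see that the objective would decrease unless they were already zero. For necessity, we introduce one irrelevant coefficient and see that optimality forces a weighted sum of the errors to be nonpositive. Comparing an estimator with a sparser competitor goes back at least to Fan and Li [8, Lemma 1]. The exchange used here is a ridge version of Frisch–Waugh residualization [9].

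The "Methods" section states the identity and the theorems. The "Results" section gives an example and compares the argument with earlier ones. "Discussion" and "Conclusions" follow, and all proofs are in Additional file 1 at the end of the text.

## Methods

### The ridle

Let $y=X\beta^0+\epsilon$, where $X$ is a nonrandom $n\times d$ matrix, and $d$ and $\beta^0$ do not depend on $n$. The errors are i.i.d. from a fixed distribution with mean $0$ and variance $\sigma^2\in(0,\infty)$. The indices are divided into an optional set $\mathcal O$ and a mandatory set $\mathcal M$. For nonrandom $\lambda_1>0$ and $\lambda_2\ge0$, which may depend on $n$, the ridle $\hat\beta$ minimizes

$$
F(\beta)=\|y-X\beta\|^2+\lambda_1\|\beta_{\mathcal O}\|_1+\lambda_2\|\beta_{\mathcal M}\|^2 .
$$

If the columns of $X$ are centered, centering $y$ changes $F$ only by a constant, so that convention is covered.

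As in [1], block (1) consists of the optional indices with $\beta_j^0\neq0$, block (2) of the optional indices with $\beta^0_j=0$, and block (3) of the mandatory indices. Terms involving an empty block are omitted. Put

$$
s=\operatorname{sign}(\beta^0_{(1)}),\qquad C^n=X^TX/n,\qquad E_n=\{\operatorname{sign}(\hat\beta_{\mathcal O})=\operatorname{sign}(\beta^0_{\mathcal O})\}.
$$

The ridle is *sign consistent* along a tuning sequence if $P(E_n)\to1$. Writing $x_i^T$ for the $i$th row of $X$, the design conditions of [1] are

$$
C^n\to C,\quad C\text{ positive definite}, \tag{1}
$$

$$
\max_{i\le n}\|x_i\|^2/n\to0 . \tag{2}
$$

We consider only those $n$ for which $C^n$ is positive definite. Under (1), this includes all large $n$.

### The comparison identity

Let $A$ be the matrix $C^n$ with its $(3,3)$ block replaced by $\tilde C^n_{33}=C^n_{33}+(\lambda_2/n)I$. Define

$$
\begin{aligned}
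D&=\big(C^n_{21}-C^n_{23}(\tilde C^n_{33})^{-1}C^n_{31}\big)\big(C^n_{11}-C^n_{13}(\tilde C^n_{33})^{-1}C^n_{31}\big)^{-1},\\
B&=(DC^n_{13}-C^n_{23})(\tilde C^n_{33})^{-1},\\
v_n&=Ds-(2\lambda_2/\lambda_1)B\beta^0_{(3)} .
\end{aligned}
$$

The inverses exist because $A$ is positive definite, so the invertibility assumption of [1] is automatic. In this notation, conditions (10) and (11) of [1] read as follows.

**Sufficient condition:** For some $\eta>0$ and all large $n$,

$$
\|v_n\|_\infty\le1-\eta. \tag{3}
$$

**Necessary condition:** For all large $n$,

$$
\|v_n\|_\infty<1. \tag{4}
$$

The matrices in these conditions also specify the direction of the exchange. Set

$$
T=(-D,\ I,\ B)^T .
$$

Adding $T\theta$ to a coefficient vector adds $\theta$ to block (2) and compensates in blocks (1) and (3).

**Lemma 1.** *Suppose that $\beta_{(2)}=0$ and that both $\beta$ and $\beta+T\theta$ have signs $s$ in block (1). Then*

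$$
F(\beta+T\theta)-F(\beta)=n(T\theta)^TA(T\theta)+\lambda_1\big(\|\theta\|_1-v_n^T\theta\big)-2\epsilon^TXT\theta . \tag{5}
$$

The three terms are a nonnegative quadratic, the net change in penalty, and noise. None of them involves $\beta$, so the estimates of the relevant and mandatory coefficients never have to be computed.

### Theoretical properties

The theorems are numbered as in [1].

#### Asymptotic distribution of the ridle

**Theorem 1.** *Assume (1) and (2), and let $\lambda_1/\sqrt n\to c_1<\infty$ and $\lambda_2/\sqrt n\to c_2<\infty$. Then $\sqrt n(\hat\beta-\beta^0)\to_d\arg\min_u V(u;W)$, where $W\sim N(0,\sigma^2C)$ and*

$$
V(u;w)=u^TCu-2u^Tw+c_1\big(s^Tu_{(1)}+\|u_{(2)}\|_1\big)+2c_2u_{(3)}^T\beta^0_{(3)} .
$$

#### Variable selection consistency of the ridle

**Theorem 2.** *Assume (1) and $\lambda_1+\lambda_2=o(n)$. The ridle is sign consistent if*

$$
\frac{\lambda_1}{\sqrt n}\big(1-\|v_n\|_\infty\big)\to\infty. \tag{6}
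$$

*In particular, under (1), it is sign consistent if (3) holds, $\lambda_1/n\to0$, $\lambda_1/\sqrt n\to\infty$ and $\lambda_2/\lambda_1\to c<\infty$.*

**Theorem 3.** *There is a constant $p>0$, depending only on the error distribution, such that for every design of full column rank and all $\lambda_1>0$, $\lambda_2\ge0$,*

$$
\|v_n\|_\infty\ge1\quad\Longrightarrow\quad P(E_n)\le1-p .
$$

*In particular, under (1), sign consistency along a tuning sequence implies (4) along that sequence.*

**Remark 1.** The final sentences of Theorems 2 and 3 contain the corresponding theorems of [1]. Neither requires (2), and the restriction $\lambda_2/n\to0$ in Theorem 3 of [1] is not needed.

**Remark 2.** Suppose that (1) and (2) hold, $\lambda_1+\lambda_2=o(n)$, and block (2) is nonempty. Then (6) is also necessary for sign consistency. In this regime it decides the cases that lie between (3) and (4).

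## Results

### Two-predictor case

Take one irrelevant optional predictor and one mandatory predictor with coefficient $b>0$. Let $C^n$ have unit diagonal and fixed off-diagonal entry $\rho\in(0,1)$. Block (1) is empty, and

$$
T=\Big(1,\ -\frac{\rho}{1+\lambda_2/n}\Big)^T,\qquad v_n=\frac{2\rho b\,\lambda_2}{\lambda_1(1+\lambda_2/n)} .
$$

Let $\lambda_1=n^{3/4}$ and, for large $n$, choose $\lambda_2\sim\lambda_1/(2\rho b)$ so that $v_n=1-n^{-\gamma}$, where $\gamma>0$. Then (4) holds and (3) fails, so the theorems of [1] do not decide the case. Under (2), Theorem 2 and Remark 2 show that the ridle is sign consistent exactly when $\gamma<1/4$.

### Comparison with earlier proofs

The following table concerns the proofs of Theorems 2 and 3.

| Step | Earlier arguments for the lasso | Present argument |
|---|---|---|
| Use of optimality | KKT conditions [3, 4, 7] | $F(\hat\beta)\le F(\beta)$ |
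| Relevant coefficients | Solved for [3, 4] or eliminated from the KKT system [7] | Absent from (5) |
| Irrelevant coefficients | Dual feasibility [3, 4] or a weighted sum of KKT equations [7] | Hölder's inequality in (5) |
| Noise in the necessity proof | Asymptotic normality [3] or symmetry [4] | One chain of inequalities, using finite variance |

Both directions come from (5). The ridge penalty requires no separate step, since the definitions of $D$ and $B$ are exactly what makes the cross term in (5) vanish.

## Discussion

The contribution is the shorter route and the weaker hypotheses it allows. Several ingredients are known. For the noiseless lasso, the quadratic and penalty terms of (5) are those of [7, Lemma 6.1], where they are obtained from the KKT conditions. Inequality (10) below is the ridle counterpart of one coordinate of the bound in [5, Theorem 1].

The lower bound on the first absolute moment in the proof of Theorem 3 is a special case of the Marcinkiewicz–Zygmund inequality [10], proved here directly. It is converted into a probability bound by the usual Paley–Zygmund argument. The proof of Theorem 1 follows the method of nearby minimizers of Hjort and Pollard [11], and we claim no new idea for it.

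Our comparisons are with the published lasso arguments cited above; we have not examined the supplementary proofs of [1]. As in [1], the theory does not cover growing dimension or tuning parameters chosen from the response.

## Conclusions

In fixed dimension, with a positive definite limiting Gram matrix and i.i.d. centered errors of finite positive variance, both sign consistency theorems of [1] follow from one expansion of the objective. Removing the irrelevant coefficients along $T$ proves sufficiency, and introducing one along $T$ proves necessity.

## Additional file 1: Proofs

### Proof of Lemma 1

If $\beta^0+u$ has signs $s$ in block (1), expanding the squares gives

$$
F(\beta^0+u)-F(\beta^0)=nu^TAu-2\epsilon^TXu+\lambda_1\big(s^Tu_{(1)}+\|u_{(2)}\|_1\big)+2\lambda_2u_{(3)}^T\beta^0_{(3)} . \tag{7}
$$

By the definitions of $D$ and $B$, blocks (1) and (3) of $T^TA$ are

$$
-DC^n_{11}+C^n_{21}+BC^n_{31}=0,\qquad -DC^n_{13}+C^n_{23}+B\tilde C^n_{33}=0 .
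$$

Take $u=\beta-\beta^0$. Since $u_{(2)}=0$, the cross term $\theta^TT^TAu$ vanishes. Subtracting (7) at $u$ from (7) at $u+T\theta$ gives (5). ∎

### Proof of Theorem 2

By (1), the eigenvalues of $C^n$ exceed some $\kappa>0$ for all large $n$. With $u=\hat\beta-\beta^0$, the inequality $F(\hat\beta)\le F(\beta^0)$ gives

$$
n\kappa\|u\|^2\le\|Xu\|^2\le\big(2\|X^T\epsilon\|+\sqrt d\,\lambda_1+2\lambda_2\|\beta^0\|\big)\|u\| .
$$

Since $\mathbb E\|X^T\epsilon\|^2=n\sigma^2\operatorname{tr}C^n$, we have $X^T\epsilon=O_p(\sqrt n)$. Hence, using only (1),

$$
\hat\beta-\beta^0=O_p\big(n^{-1/2}+(\lambda_1+\lambda_2)/n\big). \tag{8}
$$

Put $\theta=\hat\beta_{(2)}$ and $\beta=\hat\beta-T\theta$, so that $\beta_{(2)}=0$. The matrix $T$ converges because $A\to C$. By (8), both $\hat\beta$ and $\beta$ therefore tend to $\beta^0$ in probability. With probability tending to one they both have signs $s$ in block (1), and then (5) gives

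$$
0\ge F(\hat\beta)-F(\beta)\ge\Big\{\lambda_1\big(1-\|v_n\|_\infty\big)-2\|T^TX^T\epsilon\|_\infty\Big\}\|\theta\|_1 . \tag{9}
$$

As $T^TX^T\epsilon=O_p(\sqrt n)$, condition (6) makes the expression in braces positive with probability tending to one. Then $\theta=0$, and $E_n$ occurs. ∎

### Proof of Theorem 3

Choose a nonrandom signed coordinate vector $e$ with $v_n^Te=\|v_n\|_\infty$. On $E_n$, Lemma 1 applies to $\beta=\hat\beta$ and $\theta=he$ for small $h>0$, and the left side of (5) is nonnegative. Dividing by $h$ and letting $h\downarrow0$ gives

$$
2\epsilon^TXTe\le\lambda_1\big(1-\|v_n\|_\infty\big)\quad\text{on }E_n. \tag{10}
$$

The vector $XTe$ is nonzero, because $(Te)_{(2)}=e$ and $X$ has full column rank. Put $a=XTe/\|XTe\|$ and $R=a^T\epsilon$. If $\|v_n\|_\infty\ge1$, then $E_n\subseteq\{R\le0\}$. It remains to bound $P(R>0)$ from below.

The characteristic function of the errors satisfies $\varphi(t)=1-\sigma^2t^2/2+o(t^2)$. Choose $\delta>0$ so that $|\varphi(t)|\le\exp(-\sigma^2t^2/4)$ for $|t|\le\delta$. Since $\|a\|=1$,

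$$
|\mathbb E\exp(i\delta R)|=\prod_k|\varphi(\delta a_k)|\le\exp(-\sigma^2\delta^2/4).
$$

Now use $|1-\exp(ix)|\le|x|$, then $\mathbb ER=0$, and then the Cauchy–Schwarz inequality with $\mathbb ER^2=\sigma^2$:

$$
1-\exp(-\sigma^2\delta^2/4)\le\delta\,\mathbb E|R|=2\delta\,\mathbb E\big[R\,1_{\{R>0\}}\big]\le2\delta\sigma\,P(R>0)^{1/2}.
$$

Thus $P(R>0)\ge p$ with $p=\{1-\exp(-\sigma^2\delta^2/4)\}^2/(4\delta^2\sigma^2)$. If $P(E_n)\to1$, it follows that $\|v_n\|_\infty\ge1$ for only finitely many $n$. ∎

This completes the proof of the main result. The two remaining proofs concern distributional limits.

### Proof of Theorem 1

Let $W_n=X^T\epsilon/\sqrt n$. It is a sum of independent centered vectors, and its covariance $\sigma^2C^n$ tends to $\sigma^2C$. For each $\tau>0$, its Lindeberg sum is at most

$$
\operatorname{tr}(C^n)\,\mathbb E\big[\epsilon_1^2\,1_{\{|\epsilon_1|\max_i\|x_i\|>\tau\sqrt n\}}\big],
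$$

which tends to zero by (2). The Lindeberg–Feller theorem gives $W_n\to_dW$.

With $\kappa$ as above, $V(u;w)-\kappa\|u\|^2$ is convex in $u$. Hence $V(\cdot\,;w)$ has a unique minimizer $m(w)$, and

$$
V(u;w)-V(m(w);w)\ge\kappa\|u-m(w)\|^2 . \tag{11}
$$

Adding (11) at $(m(w'),w)$ and at $(m(w),w')$ gives $\kappa\|m(w)-m(w')\|\le\|w-w'\|$. So $m$ is continuous, and $\tilde u=m(W_n)\to_dm(W)$.

Define the nonrandom function $r_n$ by

$$
F(\beta^0+u/\sqrt n)-F(\beta^0)=V(u;W_n)+r_n(u).
$$

By (7), $r_n\to0$ uniformly on bounded sets. The left side is minimized at $\hat u=\sqrt n(\hat\beta-\beta^0)$, which is $O_p(1)$ by (8). Since $\tilde u$ is also $O_p(1)$, (11) yields

$$
\kappa\|\hat u-\tilde u\|^2\le V(\hat u;W_n)-V(\tilde u;W_n)\le r_n(\tilde u)-r_n(\hat u)\to_p0 .
$$

Therefore $\hat u\to_dm(W)$. ∎

### Proof of Remark 2

Suppose (6) fails. Along a subsequence, its left side is at most some $K<\infty$ and the vector $e$ in (10) is constant. Along this subsequence $Te\to t$, where $t_{(2)}=e$ and so $t\ne0$. By (10) and $W_n\to_dW$,

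$$
P(E_n)\le P(2W_n^TTe\le K)\to P(2W^Tt\le K)<1,
$$

because $W^Tt$ is a nondegenerate normal variable. ∎

## References

1. Zhai J, Hsu CH, Daye ZJ. Ridle for sparse regression with mandatory covariates with application to the genetic assessment of histologic grades of breast cancer. BMC Med Res Methodol. 2017;17:12.
2. Knight K, Fu W. Asymptotics for lasso-type estimators. Ann Stat. 2000;28:1356–78.
3. Zhao P, Yu B. On model selection consistency of Lasso. J Mach Learn Res. 2006;7:2541–63.
4. Wainwright MJ. Sharp thresholds for high-dimensional and noisy sparsity recovery using ℓ1-constrained quadratic programming (Lasso). IEEE Trans Inf Theory. 2009;55:2183–202.
5. Tardivel PJC, Bogdan M. On the sign recovery by LASSO, thresholded LASSO and thresholded Basis Pursuit Denoising. arXiv:1812.05723.
6. Hejný I, Wallin J, Bogdan M, Kos M. Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677.
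7. van de Geer SA, Bühlmann P. On the conditions used to prove oracle results for the Lasso. Electron J Stat. 2009;3:1360–92.
8. Fan J, Li R. Variable selection via nonconcave penalized likelihood and its oracle properties. J Am Stat Assoc. 2001;96:1348–60.
9. Frisch R, Waugh FV. Partial time regressions as compared with individual trends. Econometrica. 1933;1:387–401.
10. Marcinkiewicz J, Zygmund A. Sur les fonctions indépendantes. Fund Math. 1937;29:60–90.
11. Hjort NL, Pollard D. Asymptotics for minimisers of convex processes. 1993. arXiv:1107.3806.
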